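# Linear classifiers and the bias problem: when is leaving one out optimal?

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Linear classifiers
3. Leaving one out
4. Using all the observations
5. Few strongly expressed variables
6. Lower bounds
7. Known variances
8. Summary

## 1 Introduction

A diagnostic test built from microarray data usually consists of a weight for each gene and a cutoff for the weighted sum. There are few patients and thousands of genes, and most genes have the same mean in the two groups. Each of these may still push the sum slightly in one direction, and together they can send almost every new patient to the same group. Jensen (2006) calls this the *bias problem*. His remedy is a thresholded *leave one out* classifier $L$, to which every variable with equal means contributes a term of mean zero. This property does not depend on normality.

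The remedy has a cost, since every weight is computed from a training set with one observation missing. We ask whether this cost is necessary. Could some other choice of weights and cutoff, perhaps borrowing information across genes, avoid the bias problem and keep the full sample size?

We answer this for independent variables with unknown means and variances, fixed sample sizes $n,m\ge4$, and a number of variables $p\to\infty$. Performance is measured in the normal model, with $k\ge\log p$ variables having a standardized mean difference of size $\delta\ge1$. Bias is measured when the groups have the same means and variances, but a small fraction of the noise in each group has an arbitrary shape. Put $f=n+m-2$. A linear classifier with vanishing error exists if and only if $k^2\delta^f/p\to\infty$. One that also avoids the bias problem exists if and only if

$$\frac{k^2\delta^{f}}{p\,\min\{k,\delta\}}\to\infty. \tag{1}$$

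For $\delta\le k$ the price is therefore exactly one observation, and $L$ attains the boundary. For $\delta>k$ the price is smaller, and a different classifier attains it. We also show that, for terms computed from a single variable, leaving one out is the only way to get mean zero for all distributions with equal means.

Bias corrections for high dimensional classifiers have been proposed by Chan and Hall (2009), Huang et al. (2010) and Bak and Jensen (2016), and Mojiri et al. (2022) use data splitting. These papers analyse particular classifiers. Limits to classification without a requirement on the bias are studied by Donoho and Jin (2009), Ingster et al. (2009) and Hall and Pham (2010). We know of no earlier lower bound on the cost of avoiding the bias problem. Our bound uses noise whose mean lies away from the values seen in the sample, an idea that goes back to Bahadur and Savage (1956). Here, however, the variances are matched as well, and the unusual noise must escape detection among all $p$ variables.

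As in Jensen (2006), POCC stands for the probability of correct classification. We average it over the training data.

## 2 Linear classifiers

The training data are $x_1,\dots,x_n$ from group 1 and $y_1,\dots,y_m$ from group 2. Together they are denoted $X_1,\dots,X_N$, where $N=n+m$. The sizes $n,m\ge4$ are fixed, and $f=N-2$. Each observation has $p$ independent coordinates.

A *linear classifier* assigns a new observation $z$ to group 2 if $\sum_ja_jz_j>\kappa$ and to group 1 if $\sum_ja_jz_j<\kappa$. In case of equality it tosses a coin. The $a_j$ and $\kappa$ are arbitrary measurable functions of all the training data, and they may be randomized. We write $\mathrm{POCC}_1$ and $\mathrm{POCC}_2$ according to the group that $z$ comes from.

We use two sets of configurations. In $\mathcal A$, variable $j$ has distribution

$$N(\mu_j,\sigma_j^2)\ \text{ in group 1},\qquad N(\mu_j+\delta_j\sigma_j,\sigma_j^2)\ \text{ in group 2}.$$

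The $\mu_j$ and $\sigma_j>0$ are arbitrary, $|\delta_j|\in\{0,\delta\}$, and at least $k$ variables are *expressed*, meaning that $\delta_j\ne0$. The numbers $k$ and $\delta$ depend on $p$, satisfy $\log p\le k\le p$ and $\delta\ge1$, and may be used in constructing the classifier.

For the set $\mathcal N$ of null configurations fix $q\in(0,1)$, as small as desired. Variable $j$ has distribution

$$(1-q)N(\mu_j,\sigma_j^2)+qH_{1j}\ \text{ in group 1},\qquad (1-q)N(\mu_j,\sigma_j^2)+qH_{2j}\ \text{ in group 2},$$

where $H_{1j}$ and $H_{2j}$ are continuous distributions with mean $\mu_j$ and variance $\sigma_j^2$. A sequence of classifiers is called

- *consistent* if $\inf_{\mathcal A}\min\{\mathrm{POCC}_1,\mathrm{POCC}_2\}\to1$;
- *bias free* if $\liminf_p\inf_{\mathcal N}\min\{\mathrm{POCC}_1,\mathrm{POCC}_2\}>0$.

The second requirement only excludes that nearly all of one group is misclassified. Its weakness makes the lower bound stronger. Proposition 8 deals with the stricter requirement that both probabilities tend to $\frac12$.

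Let $d_j=\bar y_j-\bar x_j$, let $s_j^2$ be the pooled variance, and let $t_j$ be the two sample $t$ statistic. An argument $(i)$ means that $X_i$ has been left out. The classifier in formula (13) of Jensen (2006) uses the sign of

$$L(z)=\sum_{j=1}^p\sum_{i=1}^NL_{ij},\qquad L_{ij}=a_{ij}(z_j-X_{ij}),\qquad a_{ij}=c_i\frac{d_j(i)}{s_j^2(i)}\,w(t_j(i)),$$

where $c_i=1/(2n)$ in group 1 and $c_i=1/(2m)$ in group 2. We allow any even weight function with

$$\tfrac12\,1(|t|\ge2\Delta)\le w(t)\le1(|t|\ge\Delta).$$

This covers hard thresholding and the soft threshold $(1-\Delta/|t|)_+$. Define $\Delta_0>0$ by $\Delta_0^2=\max\{n,m\}/(\min\{n,m\}-2)$.

**Theorem 1.** *In the above setting:*

*(i) A consistent linear classifier exists if and only if $k^2\delta^f/p\to\infty$.*

*(ii) A consistent and bias free linear classifier exists if and only if (1) holds.*

*(iii) The classifier $L$ with $\Delta=\Delta_0\delta$ is bias free, and it is consistent if $k^2\delta^{f-1}/p\to\infty$. It thus attains the boundary in (ii) when $\delta\le k$.*

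Below the boundary, any gain over guessing is matched by at least as much bias.

**Theorem 2.** *If the ratio in (1) tends to zero, every sequence of linear classifiers satisfies*

$$\inf_{\mathcal A}\mathrm{POCC}_2-\tfrac12\ \le\ \tfrac12-\inf_{\mathcal N}\mathrm{POCC}_1+o(1),$$

*and the same holds with the groups interchanged.*

For $k=p^\alpha$ with $0<\alpha<\frac12$, Theorem 1 requires $\delta\gg p^{e}$, with $e$ as in Table 1.

| | $\alpha\le1/(f+1)$ | $\alpha\ge1/(f+1)$ |
|---|---|---|
| linear | $(1-2\alpha)/f$ | $(1-2\alpha)/f$ |
| linear and bias free | $(1-\alpha)/f$ | $(1-2\alpha)/(f-1)$ |

Table 1: The critical exponent $e$ of the effect size.

Section 3 proves (iii), Sections 4 and 5 complete the existence statements, and Section 6 proves the lower bounds. The letters $c$ and $C$ denote positive constants that do not depend on $p$, $k$, $\delta$ or the configuration.

## 3 Leaving one out

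### 3.1 Uniqueness

Consider a single variable, and let $x_{-i}$ be the sample $x$ without $x_i$. The following is a two sample counterpart, for linear classifiers, of Hoeffding's (1977) description of unbiased estimators of zero under moment constraints.

**Proposition 3.** *Let $a(x,y)$ and $b(x,y)$ be symmetric in the $x_i$ and in the $y_i$. Then $E\{a(x,y)z-b(x,y)\}=0$ for all finitely supported group distributions with a common mean if and only if there are functions $\psi_1,\psi_2$ with*

$$a(x,y)z-b(x,y)=\frac1n\sum_{i=1}^n(z-x_i)\psi_1(x_{-i},y)+\frac1m\sum_{i=1}^m(z-y_i)\psi_2(x,y_{-i}).$$

*Proof.* Sufficiency follows from independence. For necessity fix a finite support with at least two points, and regard measures $F,G$ on it as vectors. Then $A=\int a\,dF^ndG^m$ and $B=\int b\,dF^ndG^m$ are polynomials, homogeneous of degrees $(n,m)$ in $(F,G)$. The linear forms $F_0=\int dF$, $F_1=\int u\,dF(u)$ and the corresponding $G_0,G_1$ are linearly independent, so we may include them among our coordinates.

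By assumption and homogeneity, $AF_1-BF_0$ vanishes for positive $F,G$ with $G_1=F_1G_0/F_0$. Substituting this value of $G_1$ gives a rational function of the other coordinates that vanishes on an open set, and hence identically. Since $F_1G_0-G_1F_0$ is irreducible, Gauss's lemma gives

$$AF_1-BF_0=\Psi_2\,(F_1G_0-G_1F_0)$$

for a polynomial $\Psi_2$ of degrees $(n,m-1)$. Thus $(A-\Psi_2G_0)F_1=(B-\Psi_2G_1)F_0$, and so

$$A=\Psi_1F_0+\Psi_2G_0,\qquad B=\Psi_1F_1+\Psi_2G_1$$

for a polynomial $\Psi_1$ of degrees $(n-1,m)$. Both polynomials are uniquely determined, so their symmetric kernels $\psi_1,\psi_2$ do not change when the support is enlarged. Comparing kernels in the last display gives the result. □

### 3.2 Bias

A mean of zero does not by itself control the sign of $L$. We need the following bound, which is used again in Section 6.

**Lemma 4.** *Let $T_1,\dots,T_p$ be independent with $ET_j^2\le K$, and suppose that the law of each $T_j$ dominates $\alpha N(0,1)$, where $\alpha>0$. For every $x\ge0$ there is $c(x,K,\alpha)>0$ such that, for all unit vectors $b$,*

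$$P\Big(\sum_jb_j(T_j-ET_j)>x\Big)\ge c(x,K,\alpha).$$

*Proof.* Write $T_j=I_jG_j+(1-I_j)T_j'$ with all variables independent, $G_j$ standard normal and $I_j$ Bernoulli with mean $\alpha$. The sum has the law of $\sqrt V G+Y$, where $V=\sum_jb_j^2I_j$, $EY^2\le K$, and $G$ is standard normal and independent of $(V,Y)$. Since $V\le1$ and $EV=\alpha$, we have $P(V\ge\alpha/2)\ge\alpha/2$. Also $P(|Y|>2\sqrt{K/\alpha})\le\alpha/4$. The probability is therefore at least $\frac\alpha4\Phi\big(-(x+2\sqrt{K/\alpha})\sqrt{2/\alpha}\big)$. □

Let $\xi$ and $\tau^2$ be the mean and variance of $L(z)$ given the training data. In a null configuration they are the same for the two groups. We put $0/0=0$.

**Proposition 5.** *If $\Delta\ge\Delta_0$, then $E(\xi/\tau)^2\le N$ for every $p$ and every configuration in $\mathcal N$. In particular, $L$ is bias free.*

*Proof.* We first show that the nonzero numbers among $a_{1j},\dots,a_{Nj}$ have the same sign. Leave out $X_i$, and then remove a further observation $X_l$. Let $n'$ be the size of the group containing $X_l$ before its removal, and $m'$ the size of the other group. The square of the resulting change in $d_j(i)$ is at most $(N-3)s_j^2(i)/\{n'(n'-1)\}$, whereas

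$$d_j(i)^2=t_j(i)^2s_j^2(i)\frac{N-1}{n'm'}.$$

If $a_{ij}\neq0$, then $t_j(i)^2\ge\Delta_0^2\ge m'/(n'-1)$, so the sign is preserved. If $a_{ij}$ and $a_{lj}$ are both nonzero, they thus share the sign of the mean difference computed without $X_i$ and $X_l$.

It follows that $\tau^2\ge\sum_i\tau_i^2$, where $\tau_i^2=\sum_j\sigma_j^2a_{ij}^2$. Also $\xi=\sum_i\xi_i$, where $\xi_i=\sum_ja_{ij}(\mu_j-X_{ij})$. Conditioning on the observations other than $X_i$ gives $E(\xi_i/\tau_i)^2\le1$. By Cauchy–Schwarz, $(\xi/\tau)^2\le\sum_i(\xi_i/\tau_i)^2$, which proves the bound.

Hence $|\xi/\tau|\le\sqrt{2N}$ with probability at least $\frac12$. On this event either $\tau=0$, so that $L=0$ and a coin is tossed, or Lemma 4 with $\alpha=1-q$ shows that each decision has conditional probability at least $c$. □

### 3.3 Consistency

From now on $\Delta=\Delta_0\delta$. By invariance we may take $\sigma_j=1$.

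**Lemma 6.** *Let $\psi=d\,s^{-2}w(t)$ be computed from one normal variable, using either the full training set or the set with one observation left out. Let $\nu\in\{f,f-1\}$ be the degrees of freedom. If $\delta_j=0$, then $E\psi^2\le C\delta^{4-\nu}$. If $\delta_j=\delta$, then $E\psi\ge c\delta$ and $E\psi^2\le C\delta^2$.*

*Proof.* The variable $s$ is independent of $d$ and has density at most $Cs^{\nu-1}$, where $\nu\ge5$. Since $\psi=0$ unless $s\le C|d|/\delta$, we get $E\psi^2\le C\delta^{4-\nu}E|d|^{\nu-2}$. This gives both upper bounds.

Let $\varphi_v$ be the $N(0,v)$ density, where $v\le1$ is the variance of $d$. For $\delta_j=\delta$,

$$E\{d\,w(t)\mid s\}=\int_0^\infty u\,w\Big(\frac u{s\sqrt v}\Big)\big(1-e^{-2u\delta/v}\big)\varphi_v(u-\delta)\,du\ge0.$$

When $s\le c$, the weight is at least $\frac12$ for $u\ge\delta$, and the integral is at least $c\delta$. □

**Proposition 7.** *If $k^2\delta^{f-1}/p\to\infty$, then $L$ is consistent.*

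*Proof.* Suppose that $k'\ge k$ variables are expressed. The two factors of $L_{ij}$ are independent. By Lemma 6, $EL$ has the correct sign and

$$|EL|\ge ck'\delta^2,\qquad N^{-1}\operatorname{Var}L\le\sum_{i,j}EL_{ij}^2\le C(p\delta^{5-f}+k'\delta^4). \tag{2}$$

By Chebyshev's inequality the error probability is at most $C\omega$, where $\omega=p/(k^2\delta^{f-1})+1/k\to0$. □

This proves Theorem 1(iii). A random perturbation of the weights removes the remaining bias. Let $G_{ij}$ be independent standard normal variables, put $M=\omega^{-1/4}$, and consider the linear classifier based on $\tilde L=\sum_{i,j}(1+MG_{ij})L_{ij}$.

**Proposition 8.** *If $k^2\delta^{f-1}/p\to\infty$, then $\tilde L$ is consistent, and its $\mathrm{POCC}_1$ and $\mathrm{POCC}_2$ tend to $\frac12$ uniformly over $\mathcal N$.*

*Proof.* Given the training data and $z$, group 2 is chosen with probability $\Phi(L/(MV))$, where $V^2=\sum_{i,j}L_{ij}^2$. Consistency follows from (2).

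For the second claim it suffices to show, for each $i$, that $|\sum_jL_{ij}|/V$ is bounded in probability uniformly over $\mathcal N$. Condition on the training observations other than $X_i$. Then $L_{ij}=b_je_j$, where the $b_j$ are constants and the $e_j$ are independent with mean 0, variance 1 and $P(|e_j|\ge1)\ge c$. Order the $|b_j|$ decreasingly and fix an integer $l$. The first $l$ terms sum to at most $\sqrt l\,V$ in absolute value.

The sum of the other terms has second moment at most $B^2=\sum_j\min\{b_j^2,b_l^2\}$, and we may assume $B>0$. Moreover $V^2\ge\sum_j\min\{b_j^2,b_l^2\}1(|e_j|\ge1)$. The latter sum has mean at least $cB^2$ and variance at most $b_l^2B^2\le B^4/l$. Hence $V^2\ge cB^2/2$ with probability at least $1-C/l$. Since $l$ is arbitrary, the claim follows. □

## 4 Using all the observations

No observation is lost if we only guard against null configurations in which the two groups have identical distributions. Let $\psi_j=d_js_j^{-2}1(|t_j|\ge\Delta)$, and let $\psi_j'$ be the same quantity after interchanging $x_1$ and $y_1$. With $\bar X_j$ the average of all $N$ observations, put

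$$S(z)=\sum_j(\psi_j-\psi_j')(z_j-\bar X_j).$$

**Proposition 9.** *If $k^2\delta^f/p\to\infty$, the classifier based on $S$ is consistent. Whenever the two groups have the same distribution, it chooses each group with probability exactly $\frac12$.*

*Proof.* The interchange changes the sign of $S$, which gives the second statement.

In the normal model $z_j-\bar X_j$ is independent of $(\psi_j,\psi_j')$, and has mean $-m\delta_j/N$ or $n\delta_j/N$ according to the group of $z$. Let $\delta_j=\delta$ and $v=1/n+1/m\le\frac12$. After the interchange, the mean difference has the law of $d-v\delta$. The pooled standard deviation is independent of it and is stochastically larger than $s$.

The function $\chi_s(u)=u1(|u|\ge\Delta s\sqrt v)$ is nondecreasing in $u$. By the integral formula in the proof of Lemma 6, $s^{-2}E\chi_s(d-v\delta)$ is nonincreasing in the number $s$. Therefore

$$E(\psi_j-\psi_j')\ge E\big[s^{-2}\{\chi_s(d)-\chi_s(d-v\delta)\}\big]\ge v\delta\,E\big[s^{-2}1(d\ge\delta,\ s\le c)\big]\ge c\delta.$$

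Also $E\psi_j'^2\le C\delta^2$, while for $\delta_j=0$ the variables $\psi_j'$ and $\psi_j$ have the same law. With $k'$ expressed variables, $ES$ thus has the correct sign, $|ES|\ge ck'\delta^2$, and $\operatorname{Var}S\le C(p\delta^{4-f}+k'\delta^4)$. Chebyshev's inequality completes the proof. □

## 5 Few strongly expressed variables

When $k\delta^f/p\to\infty$, a high threshold selects almost only expressed variables. Two of these place $z$ in nearly the same position relative to the two groups, and a linear classifier can use one to check the other.

Choose $\gamma\to0$ with $\gamma\ge1/p$, $\gamma\delta\to\infty$ and $p\gamma^f/k\to0$. This is possible by dividing $(k/p)^{1/f}$ by a slowly growing factor. Observations of one variable are said to *fit* $(u,v)$, where $v\ne0$, if those from group 1 are within $\gamma|v|$ of $u-v/2$ and those from group 2 are within $\gamma|v|$ of $u+v/2$. Put $u_j=(\bar x_j+\bar y_j)/2$ and $V_j=(z_j-u_j)/d_j$. Variable $j$ is *selected* if its training data fit $(u_j,d_j)$.

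An observation $\zeta$ from group 1 is *atypical* relative to a set of other observations if there is $\rho\ge0$ with the following property: for at least $k/4$ variables $j$, the other observations fit some pair $(u,v)$ with

$$|(\zeta_j-u)/v-\rho|\le\gamma|\rho|.$$

For group 2 we require $\rho\le0$ instead. An atypical observation remains atypical when one of the others is deleted.

The classifier tosses a coin if fewer than $k/2$ variables are selected, or if some training observation is atypical relative to the other $N-1$. Otherwise it draws $j$ and $l$ independently and uniformly among the selected variables, and uses the sign of

$$V_j\pm(V_j-V_l)/\gamma, \tag{3}$$

where $\pm$ is chosen at random. This is a linear classifier.

**Proposition 10.** *For all group distributions this classifier has $\mathrm{POCC}_1,\mathrm{POCC}_2\ge\frac15$. It is consistent if $k\delta^f/p\to\infty$.*

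*Proof.* Let $z$ be from group 1, the other case being symmetric. At least one choice of sign makes (3) negative, unless $V_j\ge0$ and $|V_l-V_j|\le\gamma V_j$. If $z$ is not atypical relative to the training data, this exception occurs for at most half of the choices of $l$. The conditional probability of a correct decision is thus at least $\frac14$, except on the event that $z$ is atypical and no training observation is.

We bound this event by exchangeability, as in conformal prediction (Vovk et al. (2005)). Let each of the $n+1$ observations from group 1 play the role of $z$. This gives $n+1$ events of equal probability. They are disjoint, because an observation that is atypical relative to all the others is an atypical training observation when another one plays the role of $z$. Each event has probability at most $1/(n+1)\le\frac15$, and so $\mathrm{POCC}_1\ge\frac14\cdot\frac45$.

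For consistency we first show that, with probability tending to one, no training observation is atypical. Consider $x_1$, the others being treated in the same way. Let primes denote quantities computed without $x_1$, and put $V_j'=(x_{1j}-u_j')/d_j'$. If variable $j$ is counted for the value $\rho\ge0$, then $|t_j'|\ge c/\gamma$ and $|V_j'-\rho|\le C\gamma(1+\rho)$. Rounding $\arctan\rho$ to a point $\phi$ of a grid in $[0,\pi/2]$ with at most $2/\gamma$ points, we obtain

$$|t_j'|\ge c/\gamma,\qquad|\arctan V_j'-\phi|\le C\gamma. \tag{4}$$

If $\delta_j=0$, the first event has probability at most $C\gamma^{f-1}$. Let $R'$ be the length of the vector of the $N-1$ observations, centred at their average. Given the direction of this vector, $V_j'$ is a constant plus $R'/d_j'$ times a scaled $t$ variable. On the first event $R'/|d_j'|$ lies in $[c,C]$, so $\arctan V_j'$ has a bounded conditional density. Thus (4) has probability at most $C\gamma^f$.

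If $\delta_j\ne0$, then (4) implies $V_j'\ge-\frac14$ for large $p$. This has probability at most $Ce^{-c\delta^2}\le C\gamma^f$. By Chernoff's bound, the probability that (4) holds for $k/4$ variables at some grid point is at most

$$2p\,(Cp\gamma^f/k)^{k/4},$$

which tends to zero since $k\ge\log p$.

Finally, the expected number of selected variables with $\delta_j=0$ is at most $Cp\gamma^f=o(k)$. Since $\gamma\delta\to\infty$, an expressed variable is, with probability tending to one, selected and has $V_j$ within $\gamma/8$ of $-\frac12$ for group 1 or of $\frac12$ for group 2. By Markov's inequality, with probability tending to one at least $k/2$ variables are selected and both $j$ and $l$ have this property. Then (3) has the correct sign. □

For the existence statement in Theorem 1(ii), use $L$ for those $p$ with $\delta\le k$ and the present classifier for the others.

## 6 Lower bounds

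### 6.1 What a linear classifier sees

For one variable, let $X\in\mathbb R^N$ be the training vector and define

$$R=|X-\bar X\mathbf 1|,\qquad U=(X-\bar X\mathbf 1)/R,\qquad T=(z-\bar X)/R.$$

Let $P_0$ be the law of $(U,T)$ for a normal variable that is not expressed. Under $P_0$, $U$ is uniform on a sphere of dimension $f$, and $T$ is an independent scaled $t$ variable with $N-1$ degrees of freedom.

We shall compare two priors, each making the variables independent and identically distributed. In both, each variable is multiplied by $\sigma$ and shifted by $\mu$, with $\log\sigma\sim N(0,A^2)$ and $\mu\sim N(0,B^2)$ drawn independently. Let $B\to\infty$ and then $A\to\infty$. The total variation distance between the law of $(\bar X,\log R,U,T)$ and

$$N(0,B^2)\otimes N(0,A^2)\otimes\operatorname{law}(U,T)$$

then tends to zero. For each $p$ we choose $A$ and $B$ so that this distance is below $p^{-2}$ under both priors.

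Up to an error of $1/p$, the pairs $(\bar X_j,R_j)$ are then a randomization with the same law under both priors. We may thus assume that the classifier compares $\sum_jb_jT_j$ with a cutoff $\kappa$, where $(b,\kappa)$ is a randomized function of $U_1,\dots,U_p$.

For a law $\Gamma$ of $(U,T)$, let $g_\Gamma$ be the density of $U$ with respect to its law under $P_0$, and put

$$h_\Gamma(u)=g_\Gamma(u)E_\Gamma(T\mid U=u),\qquad\bar g_\Gamma(u)=g_\Gamma(u)E_\Gamma(1+T^2\mid U=u).$$

These functions are linear in $\Gamma$, and they satisfy $g_\Gamma\le\bar g_\Gamma$ and $h_\Gamma^2\le g_\Gamma\bar g_\Gamma$.

**Lemma 11.** *Let $P,Q\ge\frac12P_0$ be laws of $(U,T)$ depending on $p$, let $\mathcal E$ be the event that a linear classifier chooses group 2, and put*

$$D=p\int\{(g_P-g_Q)^2+(h_P-h_Q)^2\}\,dP_0.$$

*(a) Suppose that, for a constant $K$, we have $D\le K$ and $P^p\big(\max_j(\bar g_P+\bar g_Q)(U_j)\le K\big)\to1$. If $P^p(\mathcal E)\to1$, then $Q^p(\mathcal E)\to1$.*

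*(b) Suppose that $D\to0$, and that each of $P$ and $Q$ has the form $(1-\eta)P_0+\eta\Gamma$ with $\eta\sup\bar g_\Gamma\to0$. Then $P^p(\mathcal E)-Q^p(\mathcal E)\to0$.*

*Proof.* (a) The likelihood ratio of $Q^p$ to $P^p$ for $(U_1,\dots,U_p)$ has second moment at most $e^{2D}$. Hence events concerning the $U_j$ and the randomization whose $P^p$-probability tends to one also have $Q^p$-probability tending to one.

Let $\mathcal G$ be the event in the assumption. On $\mathcal G$, both conditional laws of $T_j$ given $U_j$ have second moment at most $2K$, and dominate $1/(2K)$ times the law of $T$ under $P_0$. Thus Lemma 4 applies to them. Their means $m_P=h_P/g_P$ and $m_Q=h_Q/g_Q$ satisfy $|m_P-m_Q|\le C(|h_P-h_Q|+|g_P-g_Q|)$ there, and $g_P\le K$. Consequently

$$E_{P^p}\Big[1_{\mathcal G}\sum_j(m_P-m_Q)^2(U_j)\Big]\le CD. \tag{5}$$

If $b\ne0$, normalize so that $|b|=1$, put $A_P=\sum_jb_jm_P(U_j)-\kappa$, and define $A_Q$ likewise. If $b=0$, include the coin toss in the randomization, and put $A_P=A_Q=\pm\infty$ according to the decision.

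On $\mathcal G\cap\{A_P\le x\}$, Lemma 4 shows that group 1 is chosen with conditional probability at least $c(x)>0$. Hence $A_P\to\infty$ in $P^p$-probability. By (5) and Cauchy–Schwarz the same holds for $A_Q$, and therefore $A_Q\to\infty$ also in $Q^p$-probability. On $\mathcal G\cap\{A_Q>0\}$ the conditional $Q^p$-probability of $\mathcal E$ is at least $1-2K/A_Q^2$. This proves (a).

(b) Now $\mathcal G$ always holds for a suitable $K$, and the two laws of $(U_1,\dots,U_p)$ have total variation distance tending to zero. For $b=0$ the decision does not involve the $T_j$. For $|b|=1$, (5) gives $A_P-A_Q\to0$ in probability.

Given the $U_j$, under either law we can couple the $T_j$ with independent variables $T_j^0$ having the $P_0$-law, independently over $j$, so that $E(T_j-T_j^0)^2\le C\eta\sup\bar g_\Gamma$. Under $P^p$ we therefore have

$$\sum_jb_jT_j-\kappa=\sum_jb_jT_j^0+A_P+o_P(1),$$

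and similarly under $Q^p$.

It remains to note that $\sum_jb_jT_j^0$ has a bounded density, uniformly in $b$. It is a scale mixture of normals with variance proportional to $\sum_jb_j^2\chi_j^{-2}$, where the $\chi_j^2$ are chi-squared with $N-1$ degrees of freedom. By convexity its density is at most $CE(\sum_jb_j^2\chi_j^{-2})^{-1/2}\le CE\chi_1$. □

### 6.2 A density bound

**Lemma 12.** *Let the coordinates of $X$ be independent and normal. Suppose that $n_0$ of them are $N(-1,\delta^{-2})$, that $m_0$ are $N(0,\delta^{-2})$, and that the others have means in $[-1,1]$ and variances in $[\frac12,2]$. Let $z$ be independent of $X$ with $Ez^2\le2$. Then the law $\Gamma$ of $(U,T)$ satisfies*

$$\sup\bar g_\Gamma\le C\delta^{(n_0-1)_++(m_0-1)_+}.$$

*Proof.* Write $X=t\mathbf 1+ru$. The Jacobian is proportional to $r^f$, and $E(T^2\mid X)\le C(1+t^2)/r^2$. Let $\theta_i$ be the means of the $n_0+m_0$ special coordinates. Each of these has density at most $C\delta e^{-x^2/8}e^{-\delta^2(x-\theta_i)^2/4}$, and each other coordinate has density at most $Ce^{-x^2/8}$. Since $|X|^2=Nt^2+r^2$,

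$$\bar g_\Gamma(u)\le C\delta^{n_0+m_0}\int_0^\infty(r^f+r^{f-2})e^{-r^2/8}\int_{-\infty}^{\infty} e^{-t^2/8}\prod_ie^{-\delta^2(t+ru_i-\theta_i)^2/4}\,dt\,dr,$$

where the product is over the special coordinates. This settles the case $n_0=m_0=0$. If exactly one of $n_0,m_0$ is positive, keep one factor of the product. The inner integral is then at most $C/\delta$.

If both are positive, keep one factor of each kind. The inner integral is at most $C\delta^{-1}e^{-\delta^2(rv-1)^2/8}$, where $v$ is the difference between the two coordinates of $u$. The range $rv\le\frac12$ of the outer integral gives a further factor $Ce^{-\delta^2/32}\le C/\delta$. On the range $rv>\frac12$, use $(r^f+r^{f-2})e^{-r^2/8}\le C/r$ and substitute $s=rv$. The further factor is at most $C\int_{1/2}^\infty e^{-\delta^2(s-1)^2/8}s^{-1}ds\le C/\delta$. □

### 6.3 Proof of the lower bounds

If a condition in Theorem 1 fails, we pass to a subsequence along which the corresponding ratio is bounded. Then $k=O(\sqrt p)$. Put $\epsilon=2k/p$.

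Under the first prior each variable is expressed with probability $\epsilon$, and is otherwise standard normal in both groups. Before the random change of location and scale, an expressed variable has

$$x_i\sim N(-1,\delta^{-2}),\qquad y_i\sim N(0,\delta^{-2}). \tag{6}$$

For $z$ from group 2 this gives a law $P=(1-\epsilon)P_0+\epsilon P_1$, and $\bar g_{P_1}\le C\delta^f$ by Lemma 12. With probability tending to one at least $k$ variables are expressed, so

$$P^p(\mathcal E)\ge\inf_{\mathcal A}\mathrm{POCC}_2-o(1). \tag{7}$$

*Proof of necessity in Theorem 1(i).* Let $Q$ be the law obtained from the same prior with $z$ from group 1. Then $g_Q=g_P$. Lemma 12 gives $D\le Cp\epsilon^2\delta^f$ and $\bar g_P+\bar g_Q\le C(1+\epsilon\delta^f)$, and both bounds are $O(1)$. For a consistent classifier, (7) and Lemma 11(a) give $Q^p(\mathcal E)\to1$. This contradicts consistency in group 1. □

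*Proof of necessity in Theorem 1(ii), and of Theorem 2.* For $\theta\in\{-1,0\}$ put

$$F_\theta=(1-q)N(0,1)+\frac q4N(\theta,\delta^{-2})+\frac{3q}4N\Big(-\frac\theta3,\ \frac43-\frac{4\theta^2}9-\frac1{3\delta^2}\Big).$$

This distribution has mean 0 and variance 1, and the variance of its last component lies in $[\frac59,\frac43]$. We call the middle component the spike. A *decoy* is a variable with distribution $F_{-1}$ in group 1 and $F_0$ in group 2.

Let $\pi=(q/4)^N$. Under the second prior each variable is a decoy with probability $\epsilon/\pi$, and is otherwise standard normal. All the resulting configurations belong to $\mathcal N$. If $Q$ is the law for $z$ from group 1, we therefore have

$$Q^p(\mathcal E)\le1-\inf_{\mathcal N}\mathrm{POCC}_1+o(1). \tag{8}$$

Split the decoys according to whether all $N$ training observations come from the spikes. This gives

$$Q=(1-\epsilon-\epsilon')P_0+\epsilon Q_1+\epsilon'Q_2,\qquad\epsilon'=\epsilon(1-\pi)/\pi.$$

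Under $Q_1$ the training data have exactly the law (6). Under both $P_1$ and $Q_1$ the new observation is independent of the training data and has mean zero. Hence $g_{Q_1}=g_{P_1}$ and $h_{Q_1}=h_{P_1}$, so these parts cancel in $D$. What remains is

$$D=p\epsilon'^2\int\{(g_{Q_2}-1)^2+h_{Q_2}^2\}\,dP_0\le2p\epsilon'^2\int g_{Q_2}\bar g_{Q_2}\,dP_0. \tag{9}$$

Under $Q_2$ at least one training observation does not come from a spike. Lemma 12 thus gives $\bar g_{Q_2}\le C\delta^{f-1}$, while $\bar g_{Q_1}\le C\delta^f$. It follows that

$$D\le Ck^2\delta^{f-1}/p,\qquad\epsilon\bar g_{P_1}+\epsilon\bar g_{Q_1}+\epsilon'\bar g_{Q_2}\le Ck\delta^f/p.$$

Both right hand sides are at most a constant times the ratio in (1).

If this ratio is bounded and the classifier is consistent, (7) and Lemma 11(a) give $Q^p(\mathcal E)\to1$. By (8) the classifier is not bias free. If the ratio tends to zero, Lemma 11(b) together with (7) and (8) gives Theorem 2. The argument is symmetric in the two groups. □

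## 7 Known variances

The cost does not come from estimating the variances alone. Restrict both $\mathcal A$ and $\mathcal N$ to $\sigma_j=1$, let $n\le m$, and use the calibration of Donoho and Jin (2009),

$$k=p^{1-\beta},\qquad\frac{nm}N\delta^2=2r\log p.$$

For $\frac12<\beta<\frac34$ their boundary is $r=\beta-\frac12$. We show that a bias free linear classifier cannot reach it. Put $\lambda=(n-1)(m+1)/(nm)$, which is less than 1.

**Proposition 13.** *Let $\frac12<\beta<\frac34$, and let $r$ belong to the nonempty interval*

$$\beta-\tfrac12<r<\min\big\{(\beta-\tfrac12)/\lambda,\ (1-\sqrt{1-\beta})^2\big\}.$$

*With known variances, consistent linear classifiers exist, but none of them is bias free.*

*Proof.* The interval is nonempty because $(1-\sqrt{1-\beta})^2-(\beta-\frac12)=2(\sqrt{1-\beta}-\frac12)^2$. Note that $r<\frac14$.

For existence use $\sum_j\operatorname{sign}(d_j)1(|d_j|>2\delta)(z_j-\bar X_j)$. With $k'\ge k$ expressed variables, its mean has the correct sign and size $k'p^{-r+o(1)}$. Its variance is at most $p^{1-4r+o(1)}+k'p^{-r+o(1)}$. Since $r>\beta-\frac12$ and $\beta+r<1$, Chebyshev's inequality gives consistency.

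For the lower bound we repeat Section 6 with a random location only, and with $U=X-\bar X\mathbf 1$ and $T=z-\bar X$. Lemma 11(a) remains valid, since under $P_0$ the variable $T$ is independent of $U$ and its law dominates a multiple of $N(0,1)$. An expressed variable is $N(-\delta,1)$ in group 1 and $N(0,1)$ in group 2. A decoy is $N(0,1)$ in group 2, and in group 1 it is

$$(1-q)N(0,1)+q\eta N(-\delta,1)+q(1-\eta)N\Big(\frac{\eta\delta}{1-\eta},\ 1-\frac{\eta\delta^2}{(1-\eta)^2}\Big),\qquad\eta=\delta^{-4}.$$

This has mean 0 and variance 1, and for large $p$ the density of its last component is at most $C$ times the standard normal density. Let $Q_1$ correspond to all $n$ observations from group 1 coming from the middle component. This has probability $\pi=(q\eta)^n=p^{-o(1)}$, and (9) holds as before.

Suppose that the observations from the middle component form the set $J$. The law of $X$ is then at most $C$ times $N(-\delta\mathbf 1_J,I)$. Hence $\bar g\le C\delta^2\ell_J$ for the corresponding law of $(U,T)$, where

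$$\ell_J(u)=e^{\theta_J\cdot u-|\theta_J|^2/2},\qquad|\theta_J|^2=\delta^2|J|(N-|J|)/N,$$

and $\theta_J$ is the vector $-\delta\mathbf 1_J$ centred at its average. Here $|\theta_J|^2$ equals $2r\log p$ for $|J|=n$, and is at most $2\lambda r\log p$ otherwise. Since $\int\ell_J^2\,dP_0=e^{|\theta_J|^2}$, (9) gives $D\le p^{1-2\beta+2\lambda r+o(1)}\to0$.

Under $P^p$, with probability tending to one, $\theta_J\cdot U_j\le|\theta_J|\sqrt{2\log p}$ for all $j$ and $J$. For the expressed variables this uses $\sqrt r+\sqrt{1-\beta}<1$. On this event $\ell_J(U_j)\le p^{2\sqrt r-r}$, and $2\sqrt r-r<\beta$. Thus $\max_j(\bar g_P+\bar g_Q)(U_j)$ is bounded, and Lemma 11(a) with (7) and (8) completes the proof. □

## 8 Summary

For fixed sample sizes, independent variables and unknown variances, we have determined when a linear classifier can both succeed in the normal model and avoid the bias problem under slightly non-normal noise. When $\delta\le k$, the condition is the one that would hold without the bias requirement if the training set had one observation less, and Jensen's classifier attains it. The reason is that a decoy is exposed only through training sets in which some observation separates from the rest of its group. Such sets carry one degree of freedom less.

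The cost disappears if the two groups are assumed to have identical null distributions, and it is reduced when $\delta>k$. The results concern rates, for classifiers tuned to given $k$ and $\delta$, and the lower bounds do not cover nonlinear classifiers. For known variances we have shown that the cost is strictly positive when $\frac12<\beta<\frac34$, but we have not determined its exact size.
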